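# THE STORAGE CAPACITY OF NEURAL NETWORKS THAT TOLERATE EVERY CLOCK SKEW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a clock, a linear content addressable memory of $L$ neurons can store $L-q$ independent patterns and restore any $q$ missing elements. We ask how much of this capacity survives when the network must converge for every assignment of fixed delays to its interconnects. If $q$ is a fixed fraction of $L$, we prove that every such network stores only $o(L)$ independent patterns. Nothing is assumed about the library or about the size, signs, sparsity or symmetry of the weights. Equivalently, a matrix whose principal submatrices of order $q$ are generalized diagonally dominant has rank $L-o(L)$. In contrast, for each fixed $\epsilon>0$ there is a network that stores a designed library of order $\epsilon L$ patterns and restores any $L^{1-\epsilon}$ elements. Among networks with no exponentially growing synchronous mode and with recall contraction factor at most $1/2$, the capacity has exact order $L\log(L/q)/\log L$, provided $L/q\ge\exp(C\sqrt{\log L})$. For a Gaussian library of a small constant times $L$ patterns, the limit is $q=\sqrt L$ up to logarithmic factors.

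## 1. INTRODUCTION

Analog and optical neural networks are attractive because they can iterate without a clock. Their signals then arrive with delays that differ from one interconnect to another. This is called clock skew.

Marks, Oh, Atlas and Ritcey [1] analyzed the alternating projection neural network (APNN). In its homogeneous form, any set of neurons may be clamped to a stored pattern, and the remaining floating neurons restore the rest. They proved convergence for synchronous and sequential operation whenever the clamped rows of the library matrix have full column rank. For skewed operation they identified the steady state, but had to assume that one is reached.

Whether a given interconnect converges under all delays was settled by Chazan and Miranker [2]. Their test leaves the design problem open, since a designer may choose the interconnect, add hidden neurons, or encode the data into a more convenient library. We ask whether any such choice gives a skew tolerant memory with the linear capacity of the APNN. Let $N$ be the number of independent stored patterns, and suppose that any $q$ of the $L$ neurons may float. Our results are as follows.

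(a) Linear capacity is impossible when a fixed fraction of the neurons float. Every linear network that tolerates all skews has
$$N\le C L\,\frac{\log(2L/q)\,\log\log L}{(\log L)^{1/4}} .$$
Floating hidden neurons, in any number, do not change this bound.

(b) The hypothesis on $q$ cannot be weakened by a power of $L$. If $L/q\ge\exp(C\sqrt{\log L})$, a layered network with a designed library achieves $N\ge cL\log(L/q)/\log L$.

(c) This construction is optimal, up to a constant factor, among networks with no exponentially growing synchronous mode and with recall contraction factor at most $1/2$.

(d) The library must be designed. For a Gaussian library, no interconnect tolerates all skews once $N\ge C((L/q)^2+\log^2L)\log L$. The APNN itself does so when $N+\log L\le c\min\{L,(L/q)^2/\log L\}$.

Result (a) is a rank theorem, and the closest earlier work is of that kind. Alon [3] bounds the rank of a matrix with unit diagonal and uniformly small off-diagonal entries. Bárány and Solymosi [4] sharpen Gershgorin's row conditions for multiple eigenvalues. Our hypothesis bounds no individual off-diagonal entry or row sum.

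Jiang, Tidor, Yao, Zhang and Zhao [5] proved that connected graphs of bounded degree have sublinear second eigenvalue multiplicity; see also [6,7]. Arora, Barak and Steurer [8] showed that many large eigenvalues of a reversible Markov chain force a small nonexpanding set. These arguments treat symmetric nonnegative matrices, and they either restrict the degree or give up a margin in the spectral radius. We borrow from [5] the deletion of a few vertices, and from [6] the attention to how many distinct vertices a walk visits. Our separators are in the spirit of Seymour's work on directed cycles [9].

The paper is organized as follows. Section 2 reviews skewed operation. Section 3 presents (a), Section 4 presents (b) and (c), and Section 5 presents (d). The longer proofs are in the appendices. Logarithms are natural, $L\ge3$, $1\le q\le L$, and $c,C$ denote positive absolute constants.

## 2. AN OVERVIEW OF SKEWED OPERATION

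Let $W=(w_{ij})$ be a real $L\times L$ interconnect matrix. A pattern $f$ is *stored* if $Wf=f$, and we write
$$N(W)=\dim\ker(I-W).$$
For an $L\times N$ library matrix $F$, the APNN uses the projection $T=F(F^TF)^{-1}F^T$.

During recall, the neurons outside a set $Q$ are clamped to $f$. The others obey
$$s_i(t)=\sum_j w_{ij}\,s_j(t-\tau_{ij}),\qquad i\in Q. \tag{1}$$
The *skew* $(\tau_{ij})$ is an array of positive integers, constant in time. The initial floating states, including the signals in transit, are arbitrary.

Put $M=(|w_{ij}|)$, and let $M_Q$ be its principal submatrix on $Q$. Recall that a nonnegative matrix $A$ has spectral radius $\rho(A)<r$ if and only if $Ax<rx$ for some $x>0$. The following criterion is essentially that of [2].

**Lemma 1:** The states in (1) converge to $f$ for every skew and every initialization if and only if $\rho(M_Q)<1$.

*Proof:* The error satisfies $e_i(t)=\sum_{j\in Q}w_{ij}e_j(t-\tau_{ij})$. Suppose $M_Qx\le\theta x$ with $x>0$ and $\theta<1$. Then the maximum of $|e_i|/x_i$ over a time window of length $\max\tau_{ij}$ shrinks by $\theta$ from each window to the next.

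Conversely, suppose $M_Qx\ge x$ for some nonzero $x\ge0$. Give the positive weights delay two and the others delay one. Then $y(t)=(-1)^te(t)$ satisfies $y_i(t)=\sum_{j\in Q}|w_{ij}|y_j(t-\tau_{ij})$. If $y=x$ initially, then $y(t)\ge x$ for all $t$. ∎

Accordingly, we say that $W$ **tolerates** $q$ if $\rho(M_Q)<1$ whenever $|Q|\le q$.

### Hidden Neurons

Suppose a set $H$ of hidden neurons is added to the $L$ visible neurons $V$. The hidden neurons always float, and each stored pattern extends to an equilibrium. Skew tolerance now means $\rho(M_{Q\cup H})<1$ for $Q\subset V$, $|Q|\le q$. The matrix
$$W'=W_{VV}+W_{VH}(I-W_{HH})^{-1}W_{HV}$$
stores the same patterns. If $x>0$ and $M_{Q\cup H}x<x$, then $x_H\ge(I-M_{HH})^{-1}M_{HQ}x_Q$, whence $|W'|_Qx_Q<x_Q$. Thus $W'$ tolerates $q$, and it suffices to study networks without hidden neurons.

## 3. VANISHING CAPACITY

**Theorem 1:** If $W$ tolerates $q$, then
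$$N(W)\le C L\,\frac{\log(2L/q)\,\log\log L}{(\log L)^{1/4}}. \tag{2}$$

A matrix is *generalized diagonally dominant* if a positive scaling of its columns makes it strictly diagonally dominant by rows. Taking $W=I-\operatorname{diag}(A)^{-1}A$ gives a local version of the classical fact that such matrices are nonsingular.

**Corollary:** If all principal submatrices of order $q$ of a real $L\times L$ matrix $A$ are generalized diagonally dominant, then the nullity of $A$ is at most the right side of (2).

The proof of Theorem 1 has three parts.

(a) The hypothesis allows $\rho(M_Q)$ to be arbitrarily close to one. We therefore measure the length of a walk by the number of distinct neurons it visits. A large space of stored patterns then forces a large mean square gain along walks (Appendix A).

(b) We turn this gain into exponential growth inside a set of at most $q/2$ neurons (Appendix B). Sampling neurons independently would lose the full entropy of the walk. We instead sample neurons together with their likely predecessors and successors, which loses only about half.

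(c) Growth along open walks is not yet a contradiction, since the return paths may be extremely weak. In that case, however, the network nearly splits into two large parts. An induction over these splittings finishes the proof (Appendix C).

## 4. LAYERED NETWORKS OF LINEAR CAPACITY

Arrange the neurons in a ring of equal layers. In the first half of the ring, each layer is obtained from the preceding one by randomly wired $d\times d$ Hadamard transforms. The second half undoes these transforms in reverse order. Any state of the first layer then extends to a stored pattern. Neurons in any layer may float.

**Theorem 2:** If $L/q\ge\exp(C\sqrt{\log L})$, there is a matrix $W$ with spectral norm $\|W\|\le1$ such that $\rho(M_Q)\le1/2$ for all $|Q|\le q$, and
$$N(W)\ge cL\,\frac{\log(L/q)}{\log L}.$$

The proof is in Appendix D. For $q=\lfloor L^{1-\epsilon}\rfloor$ and large $L$, the network stores at least $c\epsilon L$ independent patterns.

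### Optimality

The condition $\rho(W)\le1$ says that the synchronous network with nothing clamped has no exponentially growing mode. It holds for projections, for the relaxed projections of [1], and for every passive interconnect.

**Theorem 3:** If $\rho(W)\le1$ and $\rho(M_Q)\le1/2$ for all $|Q|\le q$, then
$$N(W)\le CL\,\frac{\log(2L/q)}{\log L}.$$

The proof is in Appendix E. In the range of Theorem 2, the capacity of this class is thus determined up to a constant factor.

## 5. RANDOM LIBRARIES

**Theorem 4:** Let $F$ be $L\times N$, $N<L$, with independent standard normal entries. The following hold with probability tending to one as $L\to\infty$.

(i) If $N+\log L\le c\min\{L,(L/q)^2/\log L\}$, the APNN matrix $T$ tolerates $q$.

(ii) If $N\ge C((L/q)^2+\log^2L)\log L$, no matrix $W$ with $WF=F$ tolerates $q$.

The proof is in Appendix F.

### Example

Let $N=\lfloor\alpha L\rfloor$ for a small fixed $\alpha$. With a clock, the APNN restores any $L-N$ elements of a Gaussian library vector. Under arbitrary skew it restores order $\sqrt{L/\log L}$ elements, and no interconnect restores more than order $\sqrt{L\log L}$. A designed library raises this to $L^{1-O(\alpha)}$. No library raises it to a fixed fraction of $L$.

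## 6. NOTES

(a) Theorem 1 also limits networks with continuously differentiable nonlinearities. Suppose such a network has a smooth $N$ dimensional manifold of equilibria. Suppose one of them is locally exponentially stable for every skew and every $|Q|\le q$. The Jacobian there fixes the tangent space and, by Lemma 1, tolerates $q$. Hence $N$ obeys (2).

(b) Isolated stored patterns, as in threshold networks and expander code memories [10], are outside the scope of these results.

(c) So are networks designed for a known bound on the delays. There, neurons with undelayed self feedback can be slowed down to restore convergence [11].

(d) We have not determined the order of the capacity when $q$ is a fixed fraction of $L$, and we do not claim that the exponent $1/4$ in (2) is sharp.

## APPENDIX A: *Legs and Volume*

In Appendices A to C, $W$ tolerates $q$ and $N=N(W)$. Set
$$p=\frac q{16L},\qquad \omega=\log\frac1p,\qquad k=\Big\lfloor\frac{(\log L)^{1/4}}{4\omega}\Big\rfloor,\qquad b=k\omega,\qquad \varepsilon=\frac{\log k}{k}.$$
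We may assume that $k$ exceeds a large absolute constant, since otherwise (2) follows from $N\le L$. Then $L$ is large, $q\ge L^{0.999}$, $b\ge2k$ and $b^4\le(\log L)/256$. It suffices to prove $N\le CL(\log k)/k$.

A walk $i_0,\dots,i_t$ has weight $\prod_a M(i_{a-1},i_a)$. For $1\le s\le k$, an **$s$-leg** is a walk that visits exactly $s+1$ distinct neurons and whose last neuron occurs only at the end.

For a set $U$ of neurons, let $B_s^U(i,j)$ be the total weight of the $s$-legs from $i$ to $j$ that lie in $U$. This is finite because $k+1\le q$. Put
$$B^U=B_k^U,\qquad G^U=\sum_{s=1}^kB_s^U .$$
Write $G$ for $G^U$ when $U$ contains all neurons. For a matrix $A$ and $u\in\mathbb R^L$, define the scaled matrix $A[u](i,j)=A(i,j)e^{u_j-u_i}$.

**Lemma 2:**

(i) If $|Q|\le q$, there is a positive vector $x$ on $Q$ with $B_s^Qx\le x$ for all $s\le k$.

(ii) If $Wf=f$, $f$ vanishes on a set $S$, and $i$ belongs to a set $A$, then
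$$|f_i|\le\sum_{j\in A}B^{A\setminus S}(i,j)|f_j|+\sum_{j\notin A}G(i,j)|f_j| .$$

*Proof:* For (i), take $x>0$ with $M_Qx\le x$. Substitute this inequality into itself repeatedly, and stop extending a walk once it is an $s$-leg.

For (ii), do the same with $|f|\le M|f|$. Discard the walks that meet $S$, and stop a walk when it leaves $A$ or becomes a $k$-leg. A walk stopped on leaving $A$ is an $s$-leg for some $s\le k$. The walks not yet stopped lie in sets of at most $k$ neurons, so their total weight tends to zero with their length. ∎

**Lemma 3:** There is a smooth function $\Psi$ on $\mathbb R^L$ whose partial derivatives $\ell_i$ satisfy $0\le\ell_i\le1$ and $\sum_i\ell_i\ge N-\varepsilon L$. Moreover, for every set $A$ containing $i$,
$$\ell_i(\phi)\le e^{-\varepsilon k}\sum_{j\in A}B^A[\phi](i,j)^2+\sum_{j\notin A}G[\phi](i,j)^2. \tag{A1}$$

*Proof:* Put each neuron in $S$ independently with probability $\varepsilon$. Let the columns of $F_S$ be a basis of the stored patterns that vanish on $S$. There are at least $N-|S|$ columns. Define
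$$\Psi_S(\phi)=-\tfrac12\log\det\big(F_S^T\operatorname{diag}(e^{-2\phi_j})F_S\big),\qquad \Psi=\mathbb E\,\Psi_S,$$
where an empty determinant equals one.

The derivative $\partial_i\Psi_S$ is the $i$th diagonal entry of the orthogonal projection onto the range of $\operatorname{diag}(e^{-\phi_j})F_S$. This gives the first two assertions.

That entry is also the largest value of $y_i^2$ over vectors $y$ of norm at most one in the range. By Lemma 2(ii) and the Cauchy-Schwarz inequality, it is at most
$$\sum_{j\in A}B^{A\setminus S}[\phi](i,j)^2+\sum_{j\notin A}G[\phi](i,j)^2 .$$
Now $B^{A\setminus S}\le B^A$ entrywise, and $\mathbb E B^{A\setminus S}=(1-\varepsilon)^{k+1}B^A$. Averaging gives (A1). ∎

## APPENDIX B: *Growth Inside a Small Set*

Let $K_0=e^{300}$. Call a set $X$ of neurons **calm** if, for some $u$,
$$\sum_{i,j\in X}B^X[u](i,j)^2\le K_0|X|.$$
Let $G_X$ be the principal submatrix of $G$ on $X$, and set
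$$\lambda(X)=\max\{\log L,\ \log\rho(G_X)\},\qquad n_0=\lceil4\log L\rceil,\qquad r=\lfloor L^{0.97}\rfloor,\qquad n=rn_0 .$$

**Lemma 4:** Suppose $X$ is not calm, and let $u\in\mathbb R^L$. There is a set $Q$ with $|Q|\le q/2$, and a matrix $D$ equal to $B^{X\cap Q}$ or to $(G^Q)_{X\cap Q}/k$, such that the entries of $D[u]^n$ sum to at least $\exp(n\lambda(X)/\log L)$.

*Proof:* Write $\rho=\rho(G_X)$. Begin by selecting each neuron for $Q$ independently with probability $p$.

*Case 1: $\rho\ge e^{4b}$.* A sequence of $n$ legs visits at most $(k+1)n\le q/16$ neurons. Conditional on all of these being selected, $\mathbb E|Q|\le q/8$. So with probability at least $\frac12p^{(k+1)n}$, the sequence lies in $Q$ and $|Q|\le q/2$.

The entries of $G_X[u]^n$ sum to at least $\rho^n$. Hence for some $Q$ with $|Q|\le q/2$, the second choice of $D$ gives a sum of at least
$$\tfrac12(\rho p^{k+1}/k)^n\ge(\rho e^{-3b})^n\ge\rho^{n/4}.$$
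This suffices, because $\frac14\log\rho\ge\max\{1,\log\rho/\log L\}$.

*Case 2: $\rho<e^{4b}$.* Now $\lambda(X)=\log L$, and we need a sum of at least $e^n$. Write $B=B^X$, and let $H$ denote Shannon entropy.

*Step 1: a random walk with large gain.* The Gibbs variational formula gives
$$\log\sum_{i,j}B[u'](i,j)^2=\max_\mu\Big\{H(\mu)+2\sum_{i,j}\mu(i,j)\big(\log B(i,j)+u'_j-u'_i\big)\Big\},$$
where $\mu$ ranges over probability distributions on the support of $B$. The left side exceeds $\log(K_0|X|)$ for every $u'$. The expression in braces is concave in $\mu$ and affine in $u'$. By the minimax theorem, some $\mu$ with two equal marginals $\pi$ satisfies $H(\mu)+2\sum\mu\log B\ge\log(K_0|X|)$.

Let $\xi_0,\xi_1,\dots$ be the stationary Markov chain with $(\xi_0,\xi_1)\sim\mu$. Put $h=H(\xi_1|\xi_0)$ and $\eta=\log|X|-H(\pi)\ge0$. Then
$$h+\mathbb E\log B(\xi_0,\xi_1)\ge\tfrac12(h+\eta)+150. \tag{B1}$$
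Given the chain, join $\xi_{t-1}$ to $\xi_t$ by a $k$-leg in $X$, chosen independently with probability proportional to its weight. Let $\gamma$ be the resulting sequence of $n$ legs.

*Step 2: entropy bounds.* Fix $1\le s<k$, and let $v$ be the $s$th new neuron on the first leg. Cutting a leg at its first visit to $v$ produces two legs. Therefore
$$B(\xi_0,\xi_1)\,\mathbb P(v|\xi_0,\xi_1)\le G(\xi_0,v)\,G(v,\xi_1).$$
Some scaling of $G_X$ has all row sums at most $e^{4b}$. Apply the Gibbs inequality to the two transitions $\xi_0\to v$ and $v\to\xi_1$. The scaling factors cancel in expectation, leaving
$$H(v|\xi_0)+H(\xi_1|v)+\mathbb E\log\big(G(\xi_0,v)G(v,\xi_1)\big)\le8b .$$
We also have
$$H(v|\xi_0)+H(\xi_1|v)-H(v|\xi_0,\xi_1)=h+\iota,$$
where $\iota\ge0$ is the mutual information of $\xi_0$ and $\xi_1$ given $v$. Together with (B1), these relations yield $h+\eta+2\iota\le16b$. Since $H(v)\le\log|X|$,
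$$H(v|\xi_0)\le H(\xi_0|v)+\eta\le\iota+h+\eta\le16b. \tag{B2}$$

Call a neuron $j$ *near* $i$ if, for some $s<k$, it is the $s$th new neuron with probability at least $e^{-b^2}$ given $\xi_0=i$. At most $ke^{b^2}$ neurons are near $i$. An interior neuron of a leg is *far* if it is not near the start of that leg. By (B2) and Markov's inequality, a leg has at most $16k/b$ far neurons in expectation.

Give the $t$th transition the *cost*
$$z_t=1+\max\{-\log\mathbb P(\xi_t|\xi_{t-1}),\ -\log\mathbb P(\xi_{t-1}|\xi_t)\}.$$
The variable $\log(|X|\pi(\xi_0))$ has mean $\eta$, and its negative part has mean at most $1/e$. Thus
$$\mathbb Ez_t=1+h+\tfrac12\mathbb E|\log\pi(\xi_1)-\log\pi(\xi_0)|\le2+h+\eta\le17b. \tag{B3}$$

*Step 3: enlarging $Q$.* For $i$ in the support of $\pi$ and an integer $0\le a\le\lceil b^4\rceil$, define the *ball* $(i,a)$ as follows. It contains every neuron joined to $i$, in either direction, by a sequence of transitions of total cost at most $a$. It also contains all neurons near these.

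In either direction, such a sequence of length $t$ has conditional probability at least $e^{t-a}$ given $i$. There are therefore at most $e^{a-t}$ of them, and the ball has at most $8ke^{a+b^2}$ elements.

Add each ball $(i,a)$ to $Q$ independently with probability $p'e^{-a}$, where
$$p'=\frac{p}{8ke^{b^2}(\lceil b^4\rceil+1)}\ge e^{-2b^2}.$$
Then $\mathbb E|Q|\le q/8$. Conditioning on the selection of at most $(k+1)n$ specified neurons and $n$ specified balls adds at most $L^{0.98}\le q/8$ to this expectation. After such conditioning, $|Q|\le q/2$ still has probability at least $1/2$.

*Step 4: covering a walk.* For a fixed outcome $\gamma$, let $P(\gamma)$ be the probability that $\gamma$ lies in $Q$ and $|Q|\le q/2$. Put $\zeta=\sum_tz_t$, and let $\Phi$ be the total number of far neurons on the legs of $\gamma$.

Remove the legs of cost greater than $b^3$. Their number $\nu$ is at most $\zeta/b^3$. Cut each remaining stretch greedily into *runs* of total cost at most $b^4$. Every run except the last of its stretch costs at least $b^4/2$. So there are at most $1+\nu+2\zeta/b^4$ runs, and their costs sum to at most $\zeta-\nu b^3$.

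A run of cost $y$ contains a point $\xi_t$ with cost at most $(y+b^3)/2$ on either side. The ball $(\xi_t,\lceil(y+b^3)/2\rceil)$ contains the whole run, apart from its far neurons. We require these balls to be selected. We also require the far neurons, and all neurons on the removed legs, to be selected individually. Since $(k+1)\omega\le2b$, this gives
$$\begin{aligned}-\log P(\gamma)&\le1+\tfrac12(\zeta-\nu b^3)+\Big(1+\nu+\frac{2\zeta}{b^4}\Big)\Big(\frac{b^3}2+3b^2\Big)+2b\nu+\omega\Phi\\ &\le\frac\zeta2+\frac{7\zeta}b+b^3+1+\omega\Phi .\end{aligned}$$
By (B3) and the bound on far neurons,
$$-\mathbb E\log P(\gamma)\le n\big(\tfrac12(h+\eta)+137\big). \tag{B4}$$

*Step 5: averaging.* Let $w(\gamma)$ be the weight of $\gamma$ multiplied by $\exp(u_{\xi_n}-u_{\xi_0})$, and let $\Pr(\gamma)$ be its probability under the law of Step 1. Stationarity gives
$$\mathbb E\log\frac{w(\gamma)}{\Pr(\gamma)}=H(\pi)+n\big(h+\mathbb E\log B(\xi_0,\xi_1)\big).$$
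Jensen's inequality, (B1) and (B4) now give $\sum_\gamma w(\gamma)P(\gamma)\ge e^n$. The left side is at most the expected entry sum of $B^{X\cap Q}[u]^n$, counted only when $|Q|\le q/2$. Some such $Q$ therefore has the required property. ∎

## APPENDIX C: *Proof of Theorem 1*

Put $K=L^{0.1}$.

**Lemma 5:** Let $\lambda\ge\log L$ and $1/K\le\kappa\le1$. Suppose that $X$ is not calm, that $\lambda(X)\ge\kappa\lambda$, and that the row sums of $G_X[u]$ are at most $e^{2\lambda}$. Then there is a partition $X=X'\cup Z\cup X''$ with
$$|X'|,|X''|\ge\kappa L^{0.96},\qquad|Z|\le L^{0.25},\qquad G[u](i,j)\le e^{-K\lambda}\quad(i\in X',\ j\in X'').$$

*Proof:* Take $Q$ and $D$ from Lemma 4, and put $E=D[u]^{n_0}$. Since $D\le G$ entrywise, the entries of $E$ are at most $e^{2\lambda n_0}$.

The entry sum of $E^r$ has at most $L^{r+1}$ terms, and $n\ge2(r+1)\log L$. Hence some sequence $i_0,\dots,i_r$ has partial sums $S_a=\sum_{t=1}^a\log E(i_{t-1},i_t)$ satisfying
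$$S_r\ge\frac{n\lambda(X)}{2\log L}\ge9m\lambda n_0,\qquad\text{where } m=\lceil\kappa L^{0.96}\rceil .$$
For $1\le g\le3m$, let $a(g)$ be the first index with $S_{a(g)}\ge3g\lambda n_0$. Then $S_{a(g)}<(3g+2)\lambda n_0$.

Consider any $Q'\supset Q$ with $|Q'|\le q$. Let $x$ be the vector given by Lemma 2(i) for $Q'$, and put $y_i=x_ie^{-u_i}$. Then $D[u]y\le y$ on $X\cap Q$, so
$$y_{i_{a(g)}}\ge\exp(S_{a(g')}-S_{a(g)})\,y_{i_{a(g')}}\qquad(g<g').$$
In particular, the neurons $i_{a(g)}$ are distinct. Let $J_1$ consist of the first $m$ of them and $J_2$ of the last $m$. For every such $Q'$,
$$y_i\ge e^{3m\lambda n_0}y_j\qquad(i\in J_1,\ j\in J_2). \tag{C1}$$

Call an ordered pair $(i,j)$ in $X$ *strong* if $G[u](i,j)>e^{-K\lambda}$. There are at most $L^k\le e^{K\lambda}$ choices for the type $s$ of a leg from $i$ to $j$ and its set of neurons. A strong pair therefore has $B_s^A[u](i,j)\ge e^{-2K\lambda}$ for some $s$ and some $A$ with $|A|\le k+1$.

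Suppose a chain of at most $m/K$ strong pairs leads from $j\in J_2$ to $i\in J_1$. Adding the corresponding sets $A$ to $Q$ gives a set $Q'$ with $|Q'|\le q$. For this set, Lemma 2(i) gives $y_j\ge e^{-2m\lambda}y_i$, contradicting (C1).

Thus, in the directed graph of strong pairs, the distance from $J_2$ to $J_1$ exceeds $m/K\ge L^{0.76}$. One of the distance layers $1,\dots,\lfloor m/K\rfloor$ from $J_2$ has at most $L^{0.25}$ elements. Call it $Z$. Let $X'$ consist of the nearer neurons, and $X''$ of all the rest. ∎

A **descent in $X$ of height $\Lambda\ge0$** is a pair of vectors $\phi\ge\phi'$ with two properties. First, the set $Y$ on which they differ is contained in $X$. Second, the rows of $G[\phi']$ indexed by $Y$ have sums at most $e^\Lambda$.

Put $\beta(X)=1$ if $X$ is calm, and $\beta(X)=2K\lambda(X)$ otherwise.

**Lemma 6:** For every $X$ there are numbers $a_i\ge0$, $i\in X$, with
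$$\sum_{i\in X}a_i\le|X|\Big(K_0e^{-\varepsilon k}+\frac{6|X|}{KL^{0.96}}\Big), \tag{C2}$$
such that every descent in $X$ of height $\Lambda$ satisfies
$$\Psi(\phi)-\Psi(\phi')\le\sum_{i\in Y}\big(a_i(\phi_i-\phi_i')+\Lambda+\beta(X)\big). \tag{C3}$$

*Proof:* We use induction on $|X|$.

*Case 1: $X$ is calm.* Take $u$ from the definition, and set $a_i=e^{-\varepsilon k}\sum_{j\in X}B^X[u](i,j)^2$. Then (C2) holds. Pass from $\phi$ to $\phi'$ along the path
$$\phi_j(\tau)=\operatorname{median}(\phi'_j,\ u_j-\tau,\ \phi_j),\qquad-\infty<\tau<\infty.$$
While coordinate $i$ is moving, it equals $u_i-\tau$. Apply (A1) with $A=\{j:\phi_j(\tau)>\phi'_j\}\subset X$. On $A$ we have $\phi_j(\tau)\le u_j-\tau$, and off $A$ we have $\phi_j(\tau)=\phi'_j$. Consequently
$$\ell_i(\phi(\tau))\le a_i+\min\{1,\ e^{2\Lambda-2(\phi_i(\tau)-\phi'_i)}\}.$$
Integration gives (C3).

*Case 2: $X$ is not calm.* Put $\lambda=\lambda(X)$ and $\sigma=K\lambda$. Choose $u$ so that $G_X[u]$ has row sums at most $e^{2\lambda}$. Split $X$ by Lemma 5 with $\kappa=1$.

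While some part $U$ is not calm and has $\lambda(U)>\lambda/K$, split it with $\kappa=1/K$ and the same $u$ and $\lambda$. Replace it by its two parts, in the order given by the lemma. We end with a partition $X=Z\cup X_1\cup\dots\cup X_w$, where $Z$ collects all the separators, and
$$L^{0.86}\le|X_g|\le|X|-L^{0.96},\qquad\beta(X_g)\le2\lambda,\qquad|Z|\le wL^{0.25}\le|X|/K .$$
Moreover, $G[u](i,j)\le e^{-\sigma}$ whenever $i$ lies in an earlier part than $j$.

Let $a'_i$ be the numbers supplied by induction for the parts. Set $a_i=a_i'+5/K$ on the parts and $a_i=1$ on $Z$. The size bounds give (C2).

Pass from $\phi$ to $\phi'$ through the finitely many distinct vectors
$$\phi^t_j=\operatorname{median}(\phi'_j,\ u_j-t\sigma,\ \phi_j),\qquad t\in\mathbb Z.$$
Call $i\in Y\setminus Z$ *regular* at step $t$ if
$$\phi'_i+\Lambda\le u_i-t\sigma\qquad\text{and}\qquad u_i-(t-1)\sigma\le\phi_i .$$

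In step $t$, first move all coordinates that are not regular. Since $\ell_i\le1$, this lowers $\Psi$ by at most the distance moved. Over all steps, a coordinate outside $Z$ moves at most $\Lambda+2\sigma=\Lambda+\beta(X)$ in this way. The coordinates in $Z$ are covered by $a_i=1$.

Next move the regular coordinates of $X_1$, then those of $X_2$, and so on. We claim that each of these moves is a descent of height $3\lambda$. Consider the row of the scaled matrix $G$ indexed by a regular $i\in X_g$, just after it has moved to $u_i-t\sigma$. Its entries fall into three classes.

- The coordinates $j$ currently equal to $\phi'_j$ contribute at most $e^{\Lambda+\phi'_i-(u_i-t\sigma)}\le1$ in total.
- The other coordinates that have completed step $t$ lie in $X$ and are at most $u_j-t\sigma$. They contribute at most $e^{2\lambda}$.
- The remaining coordinates are regular, lie in later parts, and equal $u_j-(t-1)\sigma$. Each contributes at most $e^{-\sigma}e^\sigma=1$.

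The row sum is thus at most $1+e^{2\lambda}+L\le e^{3\lambda}$, as claimed. By induction, each regular coordinate accounts for a decrease in $\Psi$ of at most $a_i'\sigma+3\lambda+2\lambda=a_i\sigma$. Summing over the steps gives (C3). ∎

*Proof of Theorem 1:* Apply Lemma 6 to the set of all neurons, with $\phi=0$ and $\phi'=-(t,\dots,t)$. The height can be chosen independently of $t$, and Lemma 3 gives $\Psi(\phi)-\Psi(\phi')\ge t(N-\varepsilon L)$. Dividing by $t$ and letting $t\to\infty$, we obtain
$$N\le\varepsilon L+K_0e^{-\varepsilon k}L+6L^{0.94}\le CL\,\frac{\log k}k .\qquad∎$$

## APPENDIX D: *Proof of Theorem 2*

### The Network

Let $d$ be the largest power of two with $d^{10}\le L/q$, and let $m=\lceil\log L/\log d\rceil\ge10$. If the constant in the hypothesis is large, then $d\ge2^{30m}$. Let $n$ be the largest multiple of $d$ with $(8m+2)n\le L$. Then $n\ge L/(16m+4)\ge qd^8$.

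A *switch* applies a $d\times d$ orthogonal matrix with entries $\pm d^{-1/2}$. Take $4m+1$ stages of $n/d$ switches each. Join the outputs of each stage to the inputs of the next by an independent uniform matching. The inputs of the first stage, the connecting wires, and the outputs of the last stage form layers $0,\dots,4m+1$ of $n$ neurons each.

Let $U_t$ be the orthogonal map from layer $t-1$ to layer $t$. Continue through fresh layers with $U_{4m+1}^T,\dots,U_1^T$, the last map returning to layer $0$. Give all unused neurons zero weights. The resulting $W$ has $\|W\|\le1$ and
$$N(W)=n\ge cL\log(L/q)/\log L .$$

### Sparsity

Regard the switches of the first half as vertices and the connecting wires as directed edges. There are at most $n$ vertices.

Fix a set of $s\le2q$ vertices and put $g=\lceil3s/2\rceil$. The probability that the set spans at least $g$ edges is at most
$$\binom{sd}{g}\Big(\frac{2sd}n\Big)^g\le\Big(\frac{4sd^2}n\Big)^{3s/2}.$$
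There are at most $(en/s)^s$ such sets. The total failure probability is therefore at most $\sum_{s\ge1}(31/d)^s<1$. Fix a wiring in which
$$\text{every set of } 1\le s\le2q \text{ vertices spans fewer than } 3s/2 \text{ edges.} \tag{D1}$$

### Counting Paths

Choose at most $q$ edges, and let $A$ be their directed adjacency matrix, with multiplicities. We repeatedly use the fact that a nonnegative matrix with row sums at most $x$ and column sums at most $y$ has norm at most $\sqrt{xy}$.

By (D1), the vertices can be ordered so that each is joined to later vertices by at most two chosen edges. Write $A=A_\uparrow+A_\downarrow$, where $A_\uparrow$ contains the edges directed toward a later vertex. Then $A_\uparrow$ has row sums at most $2$, and $A_\downarrow$ has column sums at most $2$. Both have norm at most $\sqrt{2d}$.

The row sums of $A_\uparrow^m$ are at most $2^m$. Its column sums are at most $2^mn/d$, since the paths into a given vertex all start in one stage. Using $n\le d^m$, and arguing symmetrically for $A_\downarrow$, we get
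$$\|A_\uparrow^m\|,\ \|A_\downarrow^m\|\le2^md^{(m-1)/2}. \tag{D2}$$

The product $A_\downarrow A_\uparrow$ counts two-edge paths whose middle vertex is earlier than both ends. Each vertex is the middle of at most one such path, and these paths are edge disjoint. The row and column sums of the product are therefore at most $d$.

If $g$ such paths have their ends among $s$ vertices, then (D1) gives $2g<3(s+g)/2$, so $g<3s$. The multigraph of these paths can thus be ordered so that each vertex has at most five edges to later vertices. Splitting it by direction as before gives
$$\|A_\downarrow A_\uparrow\|\le2\sqrt{5d}. \tag{D3}$$

Each of the $4^m$ words in the expansion of $(A_\uparrow+A_\downarrow)^{2m}$ contains $A_\downarrow A_\uparrow$, $A_\uparrow^m$ or $A_\downarrow^m$ as a consecutive factor. By (D2) and (D3), each word has norm at most $4^md^{m-1/2}$. Hence
$$\|A^{4m}\|\le\|A^{2m}\|^2\le256^md^{2m-1}.$$

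### Stability

Let $|Q|\le q$, and take as the chosen edges the connecting wires of the first half that belong to $Q$. Form the product of $|U_1|,\dots,|U_{4m+1}|$ along the ring, restricting to $Q$ at every layer. Its norm is at most
$$d^{-(4m+1)/2}\cdot\sqrt d\cdot\|A^{4m}\|\cdot\sqrt d\le256^md^{-1/2}\le2^{-(4m+1)}.$$
The corresponding product for the second half is the transpose of a product of the same form, so it obeys the same bound. Therefore $\rho(M_Q)^{8m+2}\le2^{-(8m+2)}$. ∎

## APPENDIX E: *Proof of Theorem 3*

Put $p=q/(16L)$ and $R=\lfloor\log L/(20\log(1/p))\rfloor$. We may assume that $L$ is large and $R\ge2$, since otherwise the assertion is trivial. Then $q\ge L^{39/40}$.

Select each neuron for $Q$ with probability $p$. A closed walk of length $m\le q/16$ lies in $Q$, with $|Q|\le q$, with probability at least $p^m/2$. Since $\operatorname{tr}M_Q^m\le q2^{-m}$ whenever $|Q|\le q$, it follows that
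$$\operatorname{tr}M^m\le Lp^{-m}. \tag{E1}$$

Fix $1\le t<R$. For $0<s<t$, define
$$A_s(i,j)=\sqrt{M^s(i,j)\,M^{t-s}(j,i)} .$$
Thus $A_s(i,j)^2$ is the total weight of the closed walks of length $t$ from $i$ that are at $j$ after $s$ steps. The Cauchy-Schwarz inequality gives
$$(A_sA_s^T)(i,i')\le\sqrt{M^t(i,i')M^t(i',i)}.$$
A second application gives $\operatorname{tr}(A_sA_s^T)^g\le\operatorname{tr}M^{tg}$. With $g=\lceil\log L\rceil$, (E1) yields $\|A_s\|\le2p^{-t/2}$.

Let $\theta=p^{t/2}2^{-t}/t$. The squares of the entries of $A_s$ that do not exceed $\theta$ sum to at most $\theta L\|A_s\|\le2L2^{-t}/t$. Each row of $A_s$ has at most $\|A_s\|^2/\theta^2$ larger entries.

Let $Q_i$ contain $i$ and every $j$ with $A_s(i,j)>\theta$ for some $s$. Then
$$|Q_i|\le1+4t^34^tp^{-2t}\le p^{-5t}\le q.$$
The closed walks of length $t$ from $i$ that stay inside $Q_i$ have total weight at most $\rho(M_{Q_i})^t\le2^{-t}$. Those that leave $Q_i$ have total weight at most $2L2^{-t}$ when summed over $i$. Hence
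$$|\operatorname{tr}W^t|\le\operatorname{tr}M^t\le3L2^{-t}.$$

The Fejér kernel $1+2\sum_{t=1}^{R-1}(1-t/R)\operatorname{Re}z^t$ is nonnegative for $|z|\le1$ and equals $R$ at $z=1$. Summing it over the eigenvalues of $W$ gives $RN(W)\le7L$. ∎

## APPENDIX F: *Proof of Theorem 4*

(i) The matrix $T$ is a uniformly distributed projection of rank $N$. By standard concentration on the sphere, all $T_{ii}\le C(N+\log L)/L$ with probability tending to one.

The off-diagonal part of column $i$ has norm at most $\sqrt{T_{ii}}$ and a uniformly distributed direction. So, again with probability tending to one, all off-diagonal entries have modulus at most $C\sqrt{(N+\log L)\log L}/L$. Under the hypothesis, every row sum of $|T|_Q$ is less than one when $|Q|\le q$.

(ii) Put $s=\lceil256(L/q)^2+16\log^2L\rceil$. We use the restricted isometry theorem [12]: if $N\ge Cs\log L$, then with probability at least $1-2e^{-cN}$,
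$$\tfrac23\|y\|\le N^{-1/2}\|F^Ty\|\le\tfrac43\|y\| \tag{F1}$$
for every $y$ with at most $s+1$ nonzero entries.

Suppose $WF=F$ and $W$ tolerates $q$. Then $|w_{ii}|<1$. Put $w'_{ij}=w_{ij}/(1-w_{ii})$ for $j\ne i$, and $w'_{ii}=0$. The matrix $W'$ satisfies $W'F=F$. It also tolerates $q$, because $M_Qx<x$ implies $|W'|_Qx<x$.

Fix $i$, and let $y$ be the $i$th row of $I-W'$, so that $F^Ty=0$. Sort its off-diagonal entries by decreasing modulus into blocks $J_0,J_1,\dots$ of size $s$, as is usual in sparse recovery. Let $a$ be the smallest modulus in $J_0$. Applying (F1) to the restrictions of $y$ to $J_0\cup\{i\}$ and to each later block gives
$$\frac12\le\sum_{g\ge1}\|y_{J_g}\|\le\sqrt s\,a+\frac1{\sqrt s}\sum_{g\ge1}\|y_{J_g}\|_1=\frac1{\sqrt s}\sum_j\min\{|w'_{ij}|,a\}.$$
Put $a_0=1/(2\sqrt s)$. If $a\ge a_0$, the first block alone gives the following inequality, and otherwise the last display does:
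$$\sum_j\min\{|w'_{ij}|,a_0\}\ge sa_0 .$$

Now select each neuron for $Q$ with probability $q/(4L)$. By Chernoff's bound,
$$\sum_{j\in Q}|w'_{ij}|\ge\frac{qsa_0}{8L}\ge1,$$
except with probability at most $\exp(-qs/(32L))\le L^{-2}$. Also $|Q|\le q$ with probability at least $3/4$. Some $Q$ with $|Q|\le q$ therefore satisfies the inequality for every $i$. This set is nonempty and has $\rho(|W'|_Q)\ge1$, a contradiction. ∎
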